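# The Latent Dimension of Sumformers: Asymptotically Optimal Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sumformer processes $n$ tokens in $\mathbb R^d$ through a single sum of token features. Alberti et al. proved it universal with $\binom{n+d}{d}-1$ continuous features and deduced universality for Transformers, Linformer and Performer. For sum pooling, the best bounds now known on the number of features are $(n-1)d$ and $2nd+1$. We close this factor-two gap: the minimal latent dimension is $(2-o(1))nd$ as $n,d\to\infty$, at arbitrary relative rates. The same holds for Deep Sets, and for the attention width of Transformers and Performers with one attention layer. The lower bound already applies to one explicit scalar target, even when the features are chosen for that target.

## 1 Introduction

Self-attention (Vaswani et al., 2017) compares all pairs of tokens, which is expensive for long sequences. Linformer (Wang et al., 2020) and Performer (Choromanski et al., 2021) instead let each token read a summary of the sequence. How large must this summary be if no expressivity is to be lost?

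Alberti et al. (2023) introduced the Sumformer as a model of this mechanism. Their main theorem says that Sumformers approximate all continuous equivariant functions uniformly on compact sets. With continuous features, their latent dimension is $\binom{n+d}{d}-1$. They ask whether it can be reduced, and how it trades off against feed-forward depth. We determine its optimal size asymptotically.

### 1.1 Summary of contributions

In the table, $o(1)$ tends to zero as $\min(n,d)\to\infty$.

| Latent dimension | Necessary | Sufficient |
|---|---|---|
| Sumformer, Alberti et al. | – | $\binom{n+d}{d}-1$ |
| Deep Sets, best previous bounds | $(n-1)d$ | $2nd+1$ |
| **Sumformer, this paper** | $(2-o(1))nd$ | $(2n-3)d+1$ |
| **Deep Sets, this paper** | $(2-o(1))nd$ | $(2n-1)d+1$ |

The main contribution is the lower bound. We construct a compact family of pairs of distinct multisets such that every low-dimensional continuous symmetric encoder confuses one of the pairs (Sec. 3).

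This gives the results in the table (Sec. 4.1). When $n-1$ is a fixed power of two, it determines the optimal Sumformer dimension up to an additive $O(\log d)$. A second, simpler argument is effective for small $d$. For example, it gives $4n-O(\log n)$ for $d=3$.

We then transfer the bounds to Transformers (Sec. 4.2) and efficient Transformers (Sec. 4.3).

### 1.2 Related work

Deep Sets were introduced by Zaheer et al. (2017). For $d=1$, their optimal latent dimension is $n$ (Wagstaff et al., 2022). The upper bound $2nd+1$ is due to Dym and Gortler (2025), and to Amir et al. (2023) for analytic features. Our upper bound is their dimension count, with a small saving from translations. Siegel et al. (2026) give approximation rates for Deep Sets, Sumformers and Transformers.

The closest work is Syed, Nambiar and Siegel (2026), who prove the lower bound $(n-1)d$. They apply the Borsuk–Ulam theorem to opposite perturbations of one configuration, and use a spare token to obtain a scalar target. We keep both ideas. A single configuration has only $nd$ directions of perturbation, so we also let the configuration move.

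Stiefel–Whitney classes of configuration spaces have been used to obstruct regular and skew embeddings (Chisholm, 1979; Blagojević et al., 2016, 2020). Nested products of spheres appear there and in Hưng (1990). Our second argument adapts these computations. Crabb (2022) proves mod 2 Borsuk–Ulam theorems on products of representation spheres.

The Stiefel–Whitney argument gains nothing when $d$ is a power of two. For immersions of projective spaces, which correspond to multisets of size two, Astey (1980) and Davis (1984) overcame this difficulty with generalized cohomology. We follow their idea, using Drinfeld's level structures to treat arbitrarily many tokens.

## 2 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior. A function $f:\mathcal X^n\to(\mathbb R^o)^n$ is *equivariant* if permuting its input tokens permutes its output rows in the same way. The output dimension $o\ge1$ is fixed and arbitrary. A class of networks is *universal* if it approximates every continuous equivariant $f$ uniformly. We write $\alpha(N)$ for the number of ones in the binary expansion of $N$.

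### 2.1 Sumformer and Deep Sets

**Definition 2.1 (Sumformer; Alberti et al., 2023).** A Sumformer of latent dimension $d'$ has the form
$$\mathcal S(X)_i=\psi\Big(x_i,\sum_{j=1}^n\phi(x_j)\Big),\qquad \phi:\mathcal X\to\mathbb R^{d'}.$$
Let $d'_{\min}(n,d)$ be the least $d'$ for which Sumformers with continuous $\phi$ and $\psi$ are universal.

Both maps may depend on the target and on the accuracy. Continuity of $\phi$ holds for all networks with continuous activations. Without it, Alberti et al. show that $d'=1$ suffices.

A *Deep Set* has the form $\psi(\sum_j\phi(x_j))$. Its targets are the continuous permutation-invariant scalar functions.

### 2.2 Transformers and efficient Transformers

**Definition 2.2 (One attention layer).** Such a network first applies a continuous map token by token, giving the rows $y_i\in\mathbb R^p$ of a matrix $Y$. Each head then computes
$$\frac{\sum_j\mathsf k(y_iW_Q,y_jW_K)\,y_jW_V}{\sum_j\mathsf k(y_iW_Q,y_jW_K)}.$$
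Output row $i$ is a function of $y_i$ and of the head outputs at position $i$. The *attention width* is $\sum_{\rm heads}(1+\operatorname{rank}W_V)$.

This allows residual connections and any number of feed-forward layers.

- A Transformer uses $\mathsf k(u,v)=\exp(\langle u,v\rangle/\sqrt p)$.
- A Performer uses the inner product of continuous positive random features, with $\mathsf k(0,0)=1$. Its denominator may be omitted.
- A Linformer head is instead $\operatorname{softmax}\big(YW_Q(EYW_K)^\top/\sqrt p\big)FYW_V$, with projection matrices $E,F$.

### 2.3 Level structures

Let $G=\mathbb F_2^k$, with dual space $G^*$. Let $\mathcal F$ be the universal deformation, over $R_0=\mathbb Z_2[[u_1,\dots,u_{k-1}]]$, of the Honda formal group law over $\mathbb F_2$ with $2$-series $z^{2^k}$.

**Theorem 2.3 (Goerss–Hopkins–Miller; see Goerss and Hopkins, 2004).** There is an even, $2$-periodic $E_\infty$ ring spectrum $\mathbf E$ with $\pi_0\mathbf E=R_0$ and formal group law $\mathcal F$.

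**Theorem 2.4 (Drinfeld, 1974, Proposition 4.3).** There is a complete regular local $R_0$-algebra $(D,\mathfrak m)$ of dimension $k$, with residue field $\mathbb F_2$, and a homomorphism
$$G^*\to(\mathfrak m,+_{\mathcal F}),\qquad\chi\mapsto e_\chi.$$
It sends a basis to generators of $\mathfrak m$, and $\prod_\chi(z-e_\chi)$ divides $[2]_{\mathcal F}(z)$ in $D[[z]]$.

The *order* of $f\in D\setminus\{0\}$ is the largest $j$ with $f\in\mathfrak m^j$. Its class $\bar f\in\mathfrak m^j/\mathfrak m^{j+1}$ is its *initial form*. Write $\sim$ for equality up to a unit, and put $\Delta=\prod_{\chi\ne0}e_\chi$. Theorem 2.4 gives
$$\operatorname{gr}D=\operatorname{Sym}(G^*),\qquad \bar e_\chi=\chi\ \ (\chi\neq0),\qquad e_{\lambda+\chi}\equiv e_\lambda \pmod{e_\chi},\qquad 2\sim\Delta.\tag{1}$$
For the last relation, note that $[2]_{\mathcal F}(z)/\prod_\chi(z-e_\chi)$ reduces to $1$ modulo $\mathfrak m$, and compare coefficients of $z$.

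We also use the following standard fact.

**Lemma 2.5 (Valabrega and Valla, 1978).** Let $f_1,\dots,f_l\in\mathfrak m$ have initial forms that are a regular sequence in $\operatorname{gr}D$. Then $f_1,\dots,f_l$ is a regular sequence. Moreover, every nonzero $f\in(f_1,\dots,f_l)$ satisfies $\bar f\in(\bar f_1,\dots,\bar f_l)$.

## 3 Collision sets

To rule out approximation, it is not enough to show that an encoder fails to be injective, since it might confuse only very close inputs. We therefore prescribe a compact set of pairs in advance.

**Definition 3.1 (Collision set).** Let $\mathcal K$ be a compact set of pairs $(X,X')$ of sequences in $(\mathbb R^d)^N$, where $X'$ is never a permutation of $X$. We call $\mathcal K$ an *$m$-collision set* if every continuous permutation-invariant map $\Phi:(\mathbb R^d)^N\to\mathbb R^m$ satisfies $\Phi(X)=\Phi(X')$ for some $(X,X')\in\mathcal K$. Let $\mu(N,d)$ be the least $m$ for which no such set exists.

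An $m$-collision set also works for all smaller $m$. Appending a fixed token shows that $\mu$ is nondecreasing in $N$. After rescaling and translating, all tokens in $\mathcal K$ lie in a closed ball inside $\mathcal X$. Since $\mathbb R^d$ retracts onto that ball, the collision property then applies to maps defined only on $\mathcal X^N$.

**Theorem 3.2 (Collisions in almost twice the dimension).** Let $d\ge2$ and $r\geq0$, and let $c=2^{r_1}+\dots+2^{r_q}$ be the binary expansion of a positive integer. Put
$$\kappa=1+\sum_i r_i,\qquad K=\kappa2^\kappa\lceil\log_2(cd)\rceil.$$
Then
$$\mu(2^rc,d)\ge2^r\big((2c-q)d-40c^2K\big).$$

*Proof sketch.* We arrange the tokens in $2^r$ clusters of size $c$. Configurations and their perturbations are parametrized by a product of spheres. An encoder without collisions gives an equivariant map without zeros, and hence an ideal membership in $D$. The obstruction to this membership is a product of binomial coefficients. This product is often even, but its $2$-adic valuation is only $O_c(\log d)$. Since $2\sim\Delta$, each factor of two can be paid for with a few dimensions per cluster. Appendix A gives the full proof. ∎

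The error per cluster does not depend on $r$. This makes the next bound uniform in the sequence length.

**Corollary 3.3.** There is an absolute constant $C$ such that, for all $N,d\ge1$,
$$\mu(N,d)\ge\Big(2-\frac{\alpha(N)}N-C\,2^{-\frac12\sqrt{\log_2d}}\Big)Nd.$$

*Proof.* By enlarging $C$, we may assume that $d$ is large. Put $\tau=\lfloor\sqrt{\log_2d}\rfloor$, and take the least $r\geq0$ with $c:=\lfloor N/2^r\rfloor<2^\tau$. Then $\kappa\le1+\tau^2/2$, so $2^\kappa\le2\sqrt d$ and
$$cK/d\le d^{-1/2+o(1)}=O(2^{-\tau}).$$
If $r=0$, the claim follows directly from Theorem 3.2. Otherwise $c\ge2^{\tau-1}$, $q\le\tau$ and $2^rc\ge(1-1/c)N$. Monotonicity in $N$ then gives $\mu(N,d)\ge(2-O(\tau2^{-\tau}))Nd$. ∎

The following bound has no large constants. It is proved in Appendix B.

**Theorem 3.4 (Explicit bound).** Let $\hat d$ be the least power of two with $\hat d\ge d$. Then
$$\mu(N,d)\ge Nd+(\hat d-d)(N-\alpha(N)).$$

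For $d=2^j+1$, this reads $\mu(N,d)\ge2N(d-1)-(d-2)\alpha(N)$.

## 4 Universal approximation

All our lower bounds use the target
$$f_*(X)=\sum_{i,j}e^{\langle x_i,x_j\rangle}.$$
We regard it as an equivariant function by placing this value in every output entry.

For $X,X'\in(\mathbb R^d)^N$, put
$$\Theta_{X,X'}(w)=\sum_i e^{\langle w,x_i\rangle}-\sum_i e^{\langle w,x_i'\rangle}.$$
Distinct exponentials are linearly independent. Thus this analytic function vanishes identically only when $X'$ is a permutation of $X$.

**Lemma 4.1.** Let $\mathcal K$ be a collision set with tokens in $\mathcal X$, and let $X_0$ be a fixed, possibly empty, sequence. There is $\varepsilon_0>0$ such that every $(X,X')\in\mathcal K$ satisfies
$$\max_{x\in\mathcal X}|f_*(X_0,x,X)-f_*(X_0,x,X')|\ge2\varepsilon_0.$$

*Proof.* The difference equals $2\Theta_{X,X'}(x)$ plus a term independent of $x$. The function $\Theta_{X,X'}$ is analytic and vanishes at $0$, but not identically. Hence it is nonconstant on $\mathcal X$, and the maximum is positive. The maximum is also continuous in $(X,X')$, and $\mathcal K$ is compact. ∎

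### 4.1 Sumformer

**Theorem 4.2 (Optimal universal approximation by Sumformer).** Let $n\ge2$.

1. There is a continuous $\phi$ of latent dimension $(2n-3)d+1$ such that every continuous equivariant $f$ equals a Sumformer with this $\phi$ and a continuous $\psi$.
2. There is $\varepsilon_0>0$ such that every Sumformer with continuous $\phi$, arbitrary $\psi$ and latent dimension $d'<\mu(n-1,d)$ satisfies
$$\sup_{X\in\mathcal X^n}\|f_*(X)-\mathcal S(X)\|_\infty\ge\varepsilon_0.$$

Consequently,
$$\Big(2-\frac{\alpha(n-1)}{n-1}-C\,2^{-\frac12\sqrt{\log_2d}}\Big)(n-1)d\ \le\ d'_{\min}(n,d)\ \le\ (2n-3)d+1,$$
and $d'_{\min}(n,d)/(nd)\to2$ as $\min(n,d)\to\infty$.

*Proof.* (1) Put $N=n-1$ and $d'=(2N-1)d+1$. We claim that for almost all $w_1,\dots,w_{d'}\in\mathbb R^d$, sums of
$$\phi(x)=\big(e^{\langle w_l,x\rangle}\big)_{l\le d'}$$
separate multisets of size $N$.

A common translation of $X$ and $X'$ does not change the zeros of $\Theta_{X,X'}$. We may therefore assume $x_1=0$. The pairs to be separated then form an open subset of $\mathbb R^{d'-1}$.

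Suppose $\Theta_{X,X'}(w_l)=0$ for all $l$. By analyticity, there are multi-indices $\beta_l$ with
$$\partial^{\beta_l}\Theta_{X,X'}(w_l)=0,\qquad\nabla\partial^{\beta_l}\Theta_{X,X'}(w_l)\ne0.$$
For fixed $(\beta_l)$, these conditions define a manifold of tuples $(X,X',w_1,\dots,w_{d'})$ of codimension $d'$, hence of dimension $dd'-1$. Its projection to the weight space $\mathbb R^{dd'}$ has measure zero. There are countably many choices of $(\beta_l)$, which proves the claim.

By equivariance, $f(X)_1$ is now constant on the fibres of $X\mapsto(x_1,\sum_j\phi(x_j))$. By compactness, this is a quotient map onto a closed set. Thus $f(X)_1$ factors through it continuously, and the Tietze theorem extends the factor to a continuous $\psi$. Equivariance gives the other rows.

(2) Take a $(\mu(n-1,d)-1)$-collision set $\mathcal K$ with tokens in $\mathcal X$. For any $\phi$ as in the statement, some $(X,X')\in\mathcal K$ has equal feature sums. Then $\mathcal S(x,X)_1=\mathcal S(x,X')_1$ for every $x\in\mathcal X$. Lemma 4.1 gives the error bound.

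The final assertions follow from Corollary 3.3. ∎

**Corollary 4.3.**

1. If $n-1$ is a fixed power of two, then $d'_{\min}(n,d)=(2n-3)d+O_n(\log d)$ as $d\to\infty$.
2. The minimal latent dimension of universal Deep Sets lies between $\mu(n-1,d)$ and $(2n-1)d+1$. It is therefore also $(2-o(1))nd$.

*Proof.* For (1), apply Theorem 3.2 with $r=0$ and $c=n-1$. For the lower bound in (2), a Deep Set is a Sumformer whose $\psi$ ignores its first argument. For the upper bound, use the separation claim above with $N=n$. ∎

### 4.2 Transformer

Softmax attention forms a different sum for each query. With one layer, this does not reduce the required width to first order.

**Theorem 4.4 (Optimal universal approximation by Transformer).** Let $n\ge3$, and consider Transformers with one attention layer.

1. One head and attention width $(2n-3)d+2$ suffice for universality, with ReLU networks as the token-wise maps.
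2. There is $\varepsilon_0>0$ such that every network of attention width less than $\mu(n-2,d)$ has uniform error at least $\varepsilon_0$ on $f_*$.

Thus the minimal attention width is $(2-o(1))nd$.

*Proof.* (1) Take $\phi,\psi$ from Theorem 4.2. Approximate $\psi$ by a ReLU network on a compact neighbourhood of its possible arguments, and then approximate $\phi$ by a ReLU network $\tilde\phi$ (Leshno et al., 1993). By uniform continuity, the total error can be made arbitrarily small.

As in Alberti et al. (2023), set $y_i=(x_i,\tilde\phi(x_i),0)$ and use uniform attention, here through $W_Q=W_K=0$. Let $W_V$ copy $n$ times the second block into the third. The head then computes $\sum_j\tilde\phi(x_j)$, and $\operatorname{rank}W_V=(2n-3)d+1$.

(2) Fix the first token $x_1$. The first output row depends on the remaining tokens only through the sums
$$\sum_{j\ge2}\mathsf k(y_1W_Q,y_jW_K)\,(1,\;y_jW_V),$$
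one for each head. Together they are a sum of continuous token features, whose dimension is the attention width.

Some pair $(X,X')$ in a fixed $(\mu(n-2,d)-1)$-collision set has equal feature sums. The first output rows on $(x_1,x,X)$ and $(x_1,x,X')$ then agree for every $x$. Apply Lemma 4.1 with $X_0=(x_1)$. ∎

#### 4.2.1 Network size

The lower bounds place no restriction on the size of the token-wise networks. Below the threshold, no amount of feed-forward depth restores uniform universality. Conversely, a latent dimension below $2nd$ serves all targets and all accuracies.

### 4.3 Efficient Transformers

**Theorem 4.5 (Linformer and Performer).** Part 1 of Theorem 4.4 holds for Linformer and Performer. Part 2 holds for Performer, with any number of random features.

*Proof.* For Linformer, take $E=F=(1,\dots,1)\in\mathbb R^{1\times n}$. The softmax of a single entry is $1$, so the head returns $\sum_jy_jW_V$. For Performer, $W_Q=W_K=0$ gives the same sum, or its mean. After rescaling $W_V$, the construction in Theorem 4.4 applies.

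The proof of part 2 used only continuity of $\mathsf k$, so it applies to Performer unchanged. ∎

## 5 Conclusion

Universal approximation through one continuous sum requires $(2-o(1))nd$ features, and this many suffice. The factor two in generic embedding arguments is therefore unavoidable.

The error term in Corollary 3.3 decays slowly, so Theorem 3.4 is the useful bound for moderate $d$. The exact growth rate in $n$ for fixed $d\ge3$ remains open. Our lower bounds do not cover several attention layers or position-dependent maps such as the Linformer projections.

## Appendix A. Proof of Theorem 3.2

### A.1 A Borsuk–Ulam theorem

A complex representation $U$ of $G=\mathbb F_2^k$ is a sum of characters $(-1)^\chi$ with $\chi\in G^*$. Let $e(U)\in D$ be the product of the corresponding $e_\chi$, and let $S(U)$ be the unit sphere of $U$.

**Proposition A.1.** Suppose $e(U_1),\dots,e(U_k)$ is a regular sequence in $D$. If there is a continuous $G$-equivariant map $\prod_jS(U_j)\to U\setminus\{0\}$, then
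$$e(U)\in\big(e(U_1),\dots,e(U_k)\big).$$

*Proof.* Embed $G$ as the $2$-torsion subgroup of $T=(S^1)^k$. Extend all representations to $T$, character by character. For a $T$-space $W$, let $\mathbf M(W)$ be the spectrum of maps from $(ET\times_TW)_+$ to $\mathbf E$. It is a module over the $E_\infty$ ring $\mathbf A=\mathbf M(\mathrm{pt})$. This ring is even and $2$-periodic, with
$$R:=\pi_0\mathbf A=R_0[[z_1,\dots,z_k]].$$
Here $z_j$ is the Euler class of the $j$-th coordinate character $L_j$.

Sending $z_j$ to $e(L_j|_G)$ defines a surjection $R\to D$. It takes the Euler class of a $T$-representation $V$ to $e(V|_G)$. Both rings are regular local, so the kernel is generated by a regular sequence. Append the Euler classes of the $U_j$ to this sequence. We obtain a regular sequence $f_1,\dots,f_{2k}$ in the domain $R$.

Let $I=(f_1,\dots,f_{2k})$. This ideal contains the Euler class of each $L_j^{\otimes2}$, since that character is trivial on $G$. We must show that it contains the Euler class of $U$.

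Let $\mathbf A/f$ denote the cofibre of multiplication by $f$, and set
$$\mathbf Q=\mathbf A/f_1\wedge_{\mathbf A}\dots\wedge_{\mathbf A}\mathbf A/f_{2k}.$$
Regularity gives $\pi_0\mathbf Q=R/I$.

Multiplication by $f_i$ on $\mathbf A/f_i$ is null as a module map (cf. Strickland, 1999). Indeed, in the exact sequence
$$\pi_1(\mathbf A/f_i)\to[\mathbf A/f_i,\mathbf A/f_i]_{\mathbf A}\to\pi_0(\mathbf A/f_i),$$
the first group vanishes and $f_i\cdot\mathrm{id}$ maps to zero. Hence $I$ annihilates
$$\mathcal H(W):=\pi_0\big(\mathbf Q\wedge_{\mathbf A}\mathbf M(W)\big)$$
for every $W$.

For a complex $T$-representation $V$, the Thom isomorphism gives a cofibre sequence of $\mathbf A$-modules
$$\mathbf M(W)\to\mathbf M(W)\to\mathbf M(W\times S(V)).$$
Its first map is multiplication by the Euler class of $V$. If that class lies in $I$, then $\mathcal H(W)\to\mathcal H(W\times S(V))$ is therefore injective.

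Apply this successively to all $U_j$ and all $L_j^{\otimes2}$. Put $P=\prod_jS(U_j)$, and note that $\prod_jS(L_j^{\otimes2})=T/G$. We find that
$$R/I\to\mathcal H(P\times T/G)$$
is injective.

The composite map from $R$ factors through $\pi_0\mathbf M(P\times T/G)=\mathbf E^0(ET\times_GP)$. The Euler class of $U$ vanishes there, because the given map is a nowhere zero section of the associated bundle. Thus this class lies in $I$. ∎

### A.2 Two algebraic lemmas

For $S\subset G^*$, write $e[S]=\prod_{\chi\in S}e_\chi$. The first lemma reflects Lubin's (1967) construction of quotient formal groups. We prove it directly.

**Lemma A.2.** Let $H\subset G^*$ be a subspace, and suppose $\lambda,\lambda',\lambda+\lambda'\notin H$. Then
$$e[\lambda+\lambda'+H]\sim e[\lambda+H]-e[\lambda'+H].$$

*Proof.* The $e_\chi$ with $\chi\ne0$ are pairwise non-associate primes of $D$, since they have distinct linear initial forms. Translation by any $\chi\in\lambda+\lambda'+H$ maps $\lambda+H$ onto $\lambda'+H$. By (1), each such $e_\chi$ divides the right side. Hence the left side divides the right side.

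In characteristic two, the polynomial $\prod_{\chi\in H}(z+\chi)$ is additive in $z$. Both sides therefore have the same initial form, and their quotient is a unit. ∎

Let $\nu$ be the $2$-adic valuation. By Kummer's theorem, $\nu\binom{x+y}{y}$ counts the $j\ge1$ for which
$$(x\bmod2^j)+(y\bmod2^j)\ge2^j.$$
We call this a carry at $2^j$. In particular, $\nu\binom{x+y}{y}\le\log_2(x+y)$.

**Lemma A.3.** Let $Q\ge2$ be a power of two, and let $A,a$ be positive odd multiples of $Q$. For integers with $|\epsilon|+|\delta|<Q$,
$$\nu\binom{A+\epsilon+a+\delta-1}{a+\delta}\ge\nu\binom{A+a-1}{a}.$$
The inequality is strict if $\epsilon=0$ and $\delta\ne0$.

*Proof.* The sum $(A-1)+a$ has no carry at any $2^j\le Q$. Suppose it has one at $2^j>Q$. The residues $A',a'$ of $A,a$ modulo $2^j$ are multiples of $Q$ in $[Q,2^j-Q]$. The carry therefore forces $A'+a'\ge2^j+Q$.

The perturbed summands have residues $A'-1+\epsilon$ and $a'+\delta$, whose sum is still at least $2^j$. So every carry persists. If $\epsilon=0$ and $\delta\ne0$, there is an additional carry at $Q$. ∎

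### A.3 Construction of the collision set

Theorem 3.2 is trivial if $d<20cK$, so assume $d\ge20cK$. Let $Q$ be the power of two with $2cK\le Q<4cK$. Let $a$ be the largest odd multiple of $Q$ with $2(a+K)\le d$. Then $a>d/2-9cK>0$. Put
$$M=(2c-q)a-K,\qquad m=2^{r+1}(M-K).$$
Since $m\ge2^r((2c-q)d-40c^2K)$, it suffices to construct an $m$-collision set. Fix isometric linear inclusions $\mathbb C^a\subset\mathbb C^{a+K}\subset\mathbb R^d$.

**The group.** Let
$$G=G_0\times G_1\times\dots\times G_q\times\mathbb F_2,\qquad G_0=\mathbb F_2^r,\quad G_i=\mathbb F_2^{r_i}.$$
Its rank is $k=r+\kappa$. Denote the coordinate functionals of $G_0$ by $\rho_1,\dots,\rho_r$, those of $G_i$ by $\chi_{i1},\dots,\chi_{ir_i}$, and that of the last factor by $\sigma$. Set
$$H=\langle\rho_1,\dots,\rho_r\rangle,\qquad H_{ij}=H+\langle\chi_{i1},\dots,\chi_{ij}\rangle,\qquad H_{i0}=H.$$
Unless stated otherwise, double indices range over $1\le i\le q$ and $1\le j\le r_i$. There are $\kappa-1$ such pairs.

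We index the $2^rc$ tokens by $\Omega=\bigsqcup_{i=1}^q(G_0\times G_i)$. The group $G$ acts on each part by translation, through its projection to $G_0\times G_i$.

**The spheres.** We use three kinds of complex representations.

- For $1\le j\le r$, let $V_j$ be the sum of $2^{j-1}K$ copies of $\rho_j$.
- Let $U_{ij}$ be the space of functions $G_0\times G_i\to\mathbb C^{a+K}$ that do not depend on the coordinates of $G_i$ after the $j$-th, and that change sign when the $j$-th is flipped. The action is by translation. Its characters are those in $\chi_{ij}+H_{i,j-1}$, each $a+K$ times.
- Let $U_*$ be the space of functions $w:\Omega\to\mathbb C^a$, with $(gw)(\omega)=(-1)^{\sigma(g)}w(g\omega)$. The $i$-th part of $\Omega$ contributes the characters in $\sigma+H_{ir_i}$, each $a$ times.

The function spaces carry the root-mean-square norm. Put
$$P_0=\prod_jS(V_j),\qquad P=P_0\times\prod_{i,j}S(U_{ij})\times S(U_*).$$
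We write points of $P$ as $(u,(v_{ij}),w)$.

**Cluster centres.** Suppose $r\ge1$. We claim that there is a continuous $\zeta:P_0\to\mathbb R^d$ such that, for every $u$, some value occurs exactly once among the $\zeta(gu)$, $g\in G_0$.

Let $\zeta$ range over the finite-dimensional space of real polynomial maps of degree at most $2^r$. The action of $G_0$ on $P_0$ is free. By interpolation, the map $(\zeta,u)\mapsto(\zeta(gu))_{g\in G_0}$ is therefore a submersion.

Tuples in which every value is repeated form a finite union of linear subspaces. Each has codimension at least
$$2^{r-1}d\ge2^{r+1}K>\dim P_0.$$
Their preimages thus have smaller dimension than the space of polynomials, and cannot project onto it. This proves the claim.

Fix such a $\zeta$, and put
$$h(u)=\min_{g\in G_0\setminus\{0\}}\|\zeta(u)-\zeta(gu)\|.$$
If $r=0$, then $P_0$ is a point, and we set $\zeta=0$ and $h=1$.

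**Balanced parameters.** Let $Z\subset P$ be the compact set on which each of the following $\kappa$ functions is constant:
$$g\mapsto h(gu)\ \text{ on }G_0,\qquad\quad\omega\mapsto\|v_{ij}(\omega)\|\ \text{ on }G_0\times G_i.\tag{2}$$
On $Z$, every $v_{ij}(\omega)$ has norm one. By the choice of $\zeta$, some $h(gu)$ is positive, so on $Z$ all of them are. By compactness, the centres $\zeta(gu)$, $g\in G_0$, are uniformly separated on $Z$.

**Tokens.** Fix a unit vector $b\in\mathbb R^d$. For $\omega=(g_0,g_i)$ in the $i$-th part of $\Omega$, define on all of $P$
$$p_\omega=\zeta(g_0u)+\eta\,i\,b+\sum_{j=1}^{r_i}\eta^{j+1}v_{ij}(\omega),\qquad X^\pm_\omega=p_\omega\pm\eta'w(\omega).$$
For small $\eta>0$, the $p_\omega$ are uniformly separated on $Z$:

- Indices with different $g_0$ have separated centres.
- Indices with the same $g_0$ in different parts give distance at least $\eta-O(\eta^2)$.
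- Indices with the same $g_0$ in the same part, first differing in coordinate $j$ of $G_i$, give distance at least $2\eta^{j+1}-O(\eta^{j+2})$.

Choose $\eta'>0$ so that every $\eta'\|w(\omega)\|$ is less than half this separation. On $Z$, a permutation taking $X^+$ to $X^-$ would then fix every index. This would force $w=0$, which is impossible.

Thus the image $\mathcal K$ of $Z$ under $(X^+,X^-)$ is a compact set of pairs of distinct multisets. We show that it is an $m$-collision set.

### A.4 An encoder without collisions gives an ideal membership

Put $B=e[\sigma+H]$ and $Y_{i0}=B$. Inductively, suppose $Y_{i,j-1}=\theta\,e[\sigma+H_{i,j-1}]$ with $\theta$ a unit, and define
$$t_{ij}=\theta\,e[\chi_{ij}+H_{i,j-1}],\qquad Y_{ij}=Y_{i,j-1}(Y_{i,j-1}-t_{ij}).\tag{3}$$
Lemma A.2 gives $Y_{ij}\sim e[\sigma+H_{ij}]$, so the induction continues. With $Y=\prod_iY_{ir_i}$, we have
$$e(V_j)=e_{\rho_j}^{2^{j-1}K},\qquad e(U_{ij})\sim t_{ij}^{a+K},\qquad e(U_*)\sim Y^a.$$

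Order the variables of $\operatorname{gr}D$ as follows: first the $\rho_j$, then the $\chi_{ij}$ lexicographically, then $\sigma$. The initial form of each class above is monic in its own variable and otherwise involves only earlier variables. These initial forms are therefore a regular sequence. The same holds with any positive power of $B$ in place of $Y^a$, so Lemma 2.5 applies in both cases.

Let $J=(e(V_1),\dots,e(V_r))$, and let $\bar J$ be generated by the initial forms $\rho_j^{2^{j-1}K}$. In the ideals below, a symbol with indices $ij$ stands for all such generators.

Suppose that a continuous permutation-invariant $\Phi$ with values in $\mathbb R^m=\mathbb C^{m/2}$ has no collision on $\mathcal K$. The kernel of $\sigma$ permutes the tokens of $X^+$ and of $X^-$, while the last factor of $G$ exchanges the two sequences. Hence $\Phi(X^+)-\Phi(X^-)$ is an equivariant map from $P$ to $m/2$ copies of $\sigma$.

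Append to this map the $\kappa$ functions in (2), each with its mean subtracted. The result has no zero on $P$: an appended component is nonzero outside $Z$, and the first component is nonzero on $Z$.

Each appended component lies in the space of complex mean-zero functions on a quotient of $G$. This representation contains no trivial or repeated character, so its Euler class divides $\Delta$. Proposition A.1 gives
$$\Delta^\kappa e_\sigma^{m/2}\in J+(t_{ij}^{a+K},Y^a).$$

Let $\mathfrak n=(e_{\rho_1},\dots,e_{\rho_r})$. Since $\sum_j2^{j-1}K<2^rK$, we have $\mathfrak n^{2^rK}\subset J$. Each of the $2^r$ factors of $B$ lies in $(e_\sigma)+\mathfrak n$, so
$$B^M\in\big(e_\sigma^{2^r(M-K)}\big)+\mathfrak n^{2^rK}\subset(e_\sigma^{m/2})+J.$$
We conclude that
$$\Delta^\kappa B^M\in J+(t_{ij}^{a+K},Y^a).\tag{4}$$

### A.5 The membership is impossible

**Step 1: expansion.** For the moment, treat $B$ and the $t_{ij}$ as indeterminates, with $Y$ given by the recursion in (3). In $\mathbb Z[B^{\pm1}][[t]]$,
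$$Y_{ij}^{-A}=\sum_{l\ge0}\binom{A+l-1}{l}\,t_{ij}^l\,Y_{i,j-1}^{-2A-l}.$$
For an integer array $l=(l_{ij})$, put $\operatorname{wt}(l)=\sum2^{j-1}l_{ij}$. Iterating the expansion gives
$$Y^{-a}=\sum_{l\geq0}\gamma_l\,t^lB^{-ca-\operatorname{wt}(l)},\qquad\gamma_l=\prod_{i,j}\binom{A_{ij}+l_{ij}-1}{l_{ij}},$$
where $A_{ir_i}=a$ and $A_{i,j-1}=2A_{ij}+l_{ij}$.

Let $\Gamma$ be the part of $B^LY^{-a}$ in which all $l_{ij}<a+K$. Choose $L>K$ so large that $\Gamma$ is a polynomial. Then $\Gamma Y^a\equiv B^L$ modulo $(t_{ij}^{a+K})$ in $\mathbb Z[B,t]$, and hence in $D$.

Write $l_{ij}=a+\delta_{ij}$. Since $\sum_{i,j}2^{j-1}=c-q$, we have
$$M-ca-\operatorname{wt}(l)=-K-\operatorname{wt}(\delta).$$
Multiply (4) by $\Gamma$ and discard multiples of $B^L$. This gives
$$\Delta^\kappa\sum_l\gamma_l\,t^lB^{L-K-\operatorname{wt}(\delta)}\in J+(t_{ij}^{a+K},B^L),\tag{5}$$
where the sum runs over $l\ge0$ with all $\delta_{ij}<K$ and $\operatorname{wt}(\delta)>-K$.

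**Step 2: one coefficient has the smallest valuation.** For every term in (5),
$$\sum2^{j-1}|\delta_{ij}|=2\sum2^{j-1}\max(\delta_{ij},0)-\operatorname{wt}(\delta)<2cK\le Q.$$
At $\delta=0$, the number $A_{ij}$ equals $A^*_{ij}=(2^{r_i-j+1}-1)a$, which is an odd multiple of $Q$. In general,
$$A_{ij}=A_{ij}^*+\epsilon_{ij},\qquad\epsilon_{ij}=\sum_{j'>j}2^{j'-j-1}\delta_{ij'}.$$
Thus $|\epsilon_{ij}|+|\delta_{ij}|<Q$, and Lemma A.3 applies to each factor of $\gamma_l$.

If $\delta\ne0$, choose an $i$ with a nonzero entry, and then the largest $j$ with $\delta_{ij}\ne0$. There $\epsilon_{ij}=0$, so the inequality for this factor is strict. Hence the coefficient at $\delta=0$ has strictly smaller valuation than every other coefficient in (5).

Call this smallest valuation $s_0$, and put $s=s_0+\kappa$. Since $A_{ij}^*+a\le ca\le cd/2$, Kummer's theorem gives $s_0\le(\kappa-1)(\log_2(cd)-1)$. Therefore $s\le\kappa\log_2(cd)$, and
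$$2^\kappa s\le K.\tag{6}$$

**Step 3: initial forms.** In $D$, the orders of $B$ and $t_{ij}$ are $2^r$ and $2^{r+j-1}$. All the monomials $t^lB^{L-K-\operatorname{wt}(\delta)}$ in (5) therefore have the same order. By (1), $\gamma_l\sim\Delta^{\nu(\gamma_l)}$. So the term $\delta=0$ is the unique term of smallest order, and Lemma 2.5 gives
$$\bar\Delta^s\,\bar B^{L-K}\prod_{i,j}\bar t_{ij}^{\,a}\in\bar J+(\bar t_{ij}^{\,a+K},\bar B^L).$$
A homogeneous regular sequence stays regular when its members are permuted or their positive exponents are changed. We may thus cancel the factors one at a time, obtaining
$$\bar\Delta^s\in\bar J+(\bar t_{ij}^{\,K},\bar B^K).\tag{7}$$

**Step 4: the contradiction.** Let $\Lambda=\langle\chi_{ij},\sigma\rangle$, which has dimension $\kappa$. For $\lambda\in\Lambda$, put
$$y_\lambda=\prod_{\chi\in H}(\lambda+\chi)\in\operatorname{gr}D.$$
This expression is additive in $\lambda$. Let $y$ denote the list of its values at the $\kappa$ variables $\chi_{ij},\sigma$. Each value is monic in the corresponding variable, with coefficients in $\mathbb F_2[\rho]$. Consequently $\mathbb F_2[\rho,y]$ is a polynomial ring, and $\operatorname{gr}D$ is a free module over it with a basis containing $1$.

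The elements $\bar B$ and $\bar t_{ij}$ are products of some of the $y_\lambda$. Also,
$$\bar\Delta=\Delta_H\Delta_\Lambda,\qquad\Delta_H=\prod_{\chi\in H\setminus0}\chi,\qquad\Delta_\Lambda=\prod_{\lambda\in\Lambda\setminus0}y_\lambda.$$
Taking the coefficient of the basis element $1$ in (7) gives
$$\Delta_H^s\Delta_\Lambda^s\in\big(\rho_j^{2^{j-1}K}:j\le r\big)+(y)^K\quad\text{in }\mathbb F_2[\rho,y].$$
The right side is a monomial ideal. We exhibit a monomial of the left side that lies outside it.

The factor $\Delta_\Lambda^s$ is a nonzero form in $y$ alone. By (6), its degree $(2^\kappa-1)s$ is less than $K$. In the lexicographic order with $\rho_r>\dots>\rho_1$, the leading monomial of $\Delta_H^s$ is $\prod_j\rho_j^{2^{j-1}s}$, and $s<K$. Its product with any monomial of $\Delta_\Lambda^s$ occurs on the left and is not in the ideal.

This contradiction shows that $\mathcal K$ is an $m$-collision set, and proves Theorem 3.2. ∎

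## Appendix B. Proof of Theorem 3.4

Cohomology has coefficients in $\mathbb F_2$, and $w$ denotes the total Stiefel–Whitney class.

Let $\mathcal M_0$ be a point, and define closed manifolds
$$\mathcal M_{j+1}=(S^{d-1}\times\mathcal M_j\times\mathcal M_j)\big/\big((u,p,p')\sim(-u,p',p)\big).$$
To each $p\in\mathcal M_j$ we assign a set $C(p)$ of $2^j$ points in the unit ball, with centroid zero. Start with $\{0\}$ and put
$$C([u,p,p'])=\tfrac13(2u+C(p))\ \cup\ \tfrac13(-2u+C(p')).$$
Let $\xi_j$ be the vector bundle whose fibre at $p$ consists of the real functions on $C(p)$.

**Claim 1: $w(\xi_j)^{\hat d}=1$.** This is clear for $j=0$. The bundle $\xi_{j+1}$ is the restriction of the bundle $\xi'$ induced by $\xi_j\times\xi_j$ on $S^\infty\times_{\mathbb Z/2}\mathcal M_j^2$. The cohomology of this space injects, by restriction, into
$$H^*(\mathcal M_j^2)\oplus H^*(\mathbb{RP}^\infty\times\mathcal M_j)$$
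(Quillen, 1971, Proposition 3.1).

The two restrictions of $\xi'$ are $\xi_j\times\xi_j$ and $\xi_j\oplus(\mathcal L\otimes\xi_j)$, where $\mathcal L$ is the tautological line bundle. With $t=w_1(\mathcal L)$,
$$w(\mathcal L\otimes\xi_j)=\sum_iw_i(\xi_j)(1+t)^{2^j-i}.$$
Raising to the power $\hat d$ is additive. By induction, $w(\xi')^{\hat d}$ and $(1+t^{\hat d})^{2^j}$ therefore have the same two restrictions, so they are equal. On $\mathcal M_{j+1}$, the class $t$ comes from $\mathbb{RP}^{d-1}$. Hence $t^{\hat d}=0$ there, which proves the claim.

**Claim 2: $w_{2^j-1}(\xi_j)^{d-1}\ne0$.** The bundle $\xi_j$ is the sum of a trivial line and the bundle of mean-zero functions. The first $d-1$ coordinate functions on $C(p)$ give a section of $d-1$ copies of the latter bundle. The total rank is $(d-1)(2^j-1)=\dim\mathcal M_j$.

On the covering space $(S^{d-1})^{2^j-1}$, this section is an invertible linear function of the first $d-1$ coordinates of the unit vectors. It vanishes exactly when all these vectors lie on the last coordinate axis, and it does so transversally. These zeros form a single point of $\mathcal M_j$. Hence the top Stiefel–Whitney class is nonzero, as claimed.

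Now write $N=\sum_i2^{j_i}$ in binary, and let $\mathcal M=\prod_i\mathcal M_{j_i}$. Translate the corresponding configurations into disjoint balls. This assigns an $N$-point set $C(p)$ to each $p\in\mathcal M$, with function bundle $\xi=\prod_i\xi_{j_i}$.

Put $\ell=(\hat d-d)(N-\alpha(N))$. By Claim 1, $w(\xi)^{-d}=w(\xi)^{\hat d-d}$. Its component of degree $\ell$ is
$$\prod_iw_{2^{j_i}-1}(\xi_{j_i})^{\hat d-d}.$$
Since $\hat d-d\le d-1$, this is nonzero by Claim 2 and the Künneth theorem.

Let $\beta$ be the first Stiefel–Whitney class of the tautological line bundle on the projective bundle $\mathbb P(\xi^{\oplus d})$. By the projective bundle formula, fibre integration sends $\beta^{Nd-1+\ell}$ to the nonzero component above. Hence $\beta^m\ne0$ for $m=Nd-1+\ell$.

A unit vector of $\xi^{\oplus d}$ over $p$ is a function $v:C(p)\to\mathbb R^d$. For a fixed small $\eta>0$, the two multisets
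$$X^\pm=\{x\pm\eta v(x):x\in C(p)\}$$
are distinct for all $(p,v)$. Taken with all orderings, they form a compact set of pairs of sequences.

Let $\Phi$ be continuous and permutation-invariant, with values in $\mathbb R^m$. The difference $\Phi(X^+)-\Phi(X^-)$ is odd in $v$, so it defines a section of $m$ copies of the tautological line bundle. Since $\beta^m\ne0$, this section has a zero. We have constructed an $m$-collision set, so $\mu(N,d)\ge Nd+\ell$. ∎
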